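# Optimal Transport in Random Graphs without Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropic Optimal Transport (OT) cost between two groups of nodes of a latent space random graph can be estimated from the graph alone. For non-local kernels, however, the known guarantee blows up exponentially as the regularization vanishes. We determine what is possible without regularization. For positive semi-definite kernels with normalized eigenvalues at most $\mu_k$, and degrees of scale $D$, the minimax error is of order $\min\{1,\sum_k\min(\mu_k,D^{-1/2})\}$. This holds for every non-degenerate spectral profile, with no logarithmic factor, and spectral thresholding attains it. In particular, kernels of rank $d$ allow consistent estimation if and only if $d=o(\sqrt D)$. The lower bound hides pairs of identical nodes in a high-dimensional geometry and rests on a new bound on their posterior distribution. We also find, up to logarithms, how the rate improves when a small regularization is added.

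## 1 Introduction

In a latent space random graph [2], each node carries a hidden variable, and two nodes are joined with a probability given by a kernel $w$ of their variables. Optimal Transport [3] is a natural way to compare two groups of nodes through these variables. The difficulty is that the cost matrix must be estimated from the edges.

Keriven [1] studied this problem for positive semi-definite (p.s.d.) kernels and costs $f(w)$ with $f$ Lipschitz. When the degrees are of scale $D$ and the costs lie in $[c_{\min},c_{\max}]$, he estimates the OT cost with entropic regularization $\epsilon>0$ up to an error of order
$$e^{2(c_{\max}-c_{\min})/\epsilon}D^{-1/4}.$$
This is informative only if $\epsilon\gtrsim1/\log D$. The reason given there for regularizing is that an unregularized plan is sparse, so that it seems to require an accurate estimate of every entry of the cost matrix.

We show exactly how far this restriction can be lifted. At $\epsilon=0$, the problem is governed by
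$$\Psi(\mu)=\sum\nolimits_k\min(\mu_k,D^{-1/2}),\tag{1}$$
where $\mu_k$ bounds the $k$-th normalized eigenvalue of the kernel matrix. An error of order $\Psi(\mu)$ is achievable for all $\epsilon\ge0$ at once. Our main result is the **matching lower bound** at $\epsilon=0$. It concerns the estimation of a single number, the cost between two fixed groups with uniform weights.

**Outline.** Sec. 2 sets up the problem, and Sec. 3 gives a stability bound in nuclear norm that does not involve $\epsilon$. In Sec. 4 we derive the upper bound (Thm. 1) and prove the lower bound (Thm. 2). Sec. 5 treats small positive $\epsilon$ for kernels of rank $d$. Up to logarithms, regularization is useless below $\epsilon=d/\sqrt D$, and above this level the rate is $D^{-1/2}+d^2/(\epsilon D)$ (Thm. 3). The lemmas are proved in the appendix.

**Related work.** Stability of entropic OT with respect to the cost is studied in [1, 4] and applied to missing data in [5]. Except in the supremum norm, these bounds have constants exponential in $1/\epsilon$. Vershik, Zatitskiy and Petrov [6] showed that trace class kernels can be integrated against singular couplings, and our Prop. 1 is an elementary finite version of that fact. Minimax bounds for OT such as [13] concern a known cost and sampled marginals, whereas here the marginals are known and the cost is not.

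Our upper bound uses Universal Singular Value Thresholding (USVT) [7], analyzed along the lines of [8]. Chen and Lei [9] proved its optimality in Frobenius norm under polynomial eigenvalue decay. Lei [10] gave upper bounds for spectral embeddings in Wasserstein distance.

Closest to our lower bound is the work of Mao, Wu and Xu [11] on dense graphs with $N$ nodes, smooth kernels and latent points on a sphere of dimension $d$. They show that the points can be recovered up to $d\asymp\sqrt N$, while the graph is distinguishable from an Erdős–Rényi graph up to $d\asymp N^{3/4}$. Lower bounds for recovering a matrix, as in [9, 11], do not apply to a single functional of it. Moreover, at $d\asymp\sqrt N$ the geometry is detectable, so we must compare two planted models with each other. Such comparisons were made for low-degree tests in [12]. Ours holds for all tests. One of its steps bounds a posterior overlap by a change of measure to the prior, an idea also used in [11].

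**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_\star$ for the Frobenius and nuclear norms, and $\odot$ for the entrywise product. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. The all-ones vector is $\mathbf 1$, and TV is the total variation distance.

## 2 Background

Let $\alpha\in\mathbb R_+^n$ and $\beta\in\mathbb R_+^m$ be probability vectors, and $\Pi(\alpha,\beta)$ the set of their couplings. For a cost matrix $C$ and $\epsilon\ge0$, set
$$\mathcal W_\epsilon^C(\alpha,\beta)=\min_{P\in\Pi(\alpha,\beta)}\langle P,C\rangle+\epsilon\,\mathrm{KL}(P|\alpha\otimes\beta).$$
For $\epsilon>0$, the minimizer is unique and of the form $u_ie^{-C_{ij}/\epsilon}v_j$ [3].

The graph has $N=n+m$ nodes, of which the first $n$ form the first group. A *kernel matrix* is a symmetric p.s.d. matrix $W=[w(z_i,z_j)]\in[0,1]^{N\times N}$. We observe an adjacency matrix $A$ with zero diagonal and independent entries $a_{ij}\sim\mathrm{Bernoulli}(\rho W_{ij})$ for $i<j$. The sparsity factor $\rho\le1$ is known, and throughout
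$$D=\rho N\ge\log N,\qquad \tau=D^{-1/2}.$$
As in [1, Sec. 5.1], the cost is $C_{ij}=f(W_{i,n+j})$ for a known $c_f$-Lipschitz function $f$ on $[0,1]$. By [16, Thm. 5.2], for each $r>0$ there is $c_r\ge1$ such that, with probability at least $1-N^{-r}$,
$$\|A/\rho-W\|\le c_rN\tau.\tag{2}$$

For minimax statements we take $n=m$ and uniform weights, and write $T_\epsilon(W)=\mathcal W^C_\epsilon(\alpha,\beta)$. The risk over a class $\mathcal K$ is
$$R_\epsilon(\mathcal K)=\inf_{\hat T}\sup_{W\in\mathcal K}\mathbb E\,|\hat T(A)-T_\epsilon(W)|,$$
where estimators may be randomized. Given $1=\mu_1\ge\mu_2\ge\dots\ge\mu_N\ge0$, let $\mathcal K(\mu)$ be the class of kernel matrices with $\lambda_k(W)\le N\mu_k$ for all $k$. The class $\mathcal K_d$ of kernel matrices of rank at most $d$ is the case $\mu_k=1_{k\le d}$.

Our lower bounds use Le Cam's method. Call two priors on $W$ **confusable with gap $g$** if

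- the two laws of $A$ are at TV distance at most $1/4$, and
- for some $t$, one prior gives probability at least $0.99$ to $\{T_\epsilon\le t\}$, and the other gives probability at least $0.99$ to $\{T_\epsilon\ge t+g\}$.

If both priors also give probability at least $0.99$ to $\mathcal K$, then
$$R_\epsilon(\mathcal K)\ge g/6.\tag{3}$$
Indeed, comparing $\hat T$ with $t+g/2$ is a test, so it errs with probability at least $3/8$ under one of the priors. Hence for some $W\in\mathcal K$, the estimation error is at least $g/2$ with probability at least $3/8-0.02>1/3$.

## 3 Stability of Unregularized OT

A coupling can sit on very few entries, but its marginals force it to use all rows and columns. This is enough for stability in nuclear norm.

**Proposition 1.** *Suppose that $|C_{ij}-\hat C_{ij}|\le|M_{ij}|$ for all $i,j$. Then for all $\epsilon\ge0$,*
$$|\mathcal W_\epsilon^C(\alpha,\beta)-\mathcal W_\epsilon^{\hat C}(\alpha,\beta)|\le\sqrt{\|\alpha\|_\infty\|\beta\|_\infty}\,\|M\|_\star .$$

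*Proof.* At a coupling $P$, the two objectives differ by at most $\sum_{ij}P_{ij}|M_{ij}|$. The singular value decomposition gives vectors with $M_{ij}=\langle u_i,v_j\rangle$ and $\sum_i\|u_i\|^2=\sum_j\|v_j\|^2=\|M\|_\star$. By Cauchy–Schwarz,
$$\sum_{ij}P_{ij}\|u_i\|\|v_j\|\le\Big(\sum_i\alpha_i\|u_i\|^2\Big)^{1/2}\Big(\sum_j\beta_j\|v_j\|^2\Big)^{1/2},$$
and the claim follows. ∎

## 4 The minimax rate

### 4.1 USVT estimator

Let $\hat W$ be obtained from $A/\rho$ by keeping only the eigenvalues that are at least $2c_rN\tau$. To define $\hat C_{ij}$, clip $\hat W_{i,n+j}$ to $[0,1]$ and apply $f$. No knowledge of the spectrum is required.

**Theorem 1.** *With probability at least $1-N^{-r}$, for all $\epsilon\ge0$ and all $\alpha,\beta$,*
$$|\mathcal W_\epsilon^C(\alpha,\beta)-\mathcal W_\epsilon^{\hat C}(\alpha,\beta)|\le12\,c_rc_f\,N\sqrt{\|\alpha\|_\infty\|\beta\|_\infty}\ \sum_k\min\Big(\frac{\lambda_k(W)}N,\tau\Big).$$

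*Proof.* Assume (2), put $t=c_rN\tau$, and let $q$ be the number of eigenvalues kept. By Weyl's inequality, $\lambda_k(W)\ge t$ for $k\le q$ and $\lambda_k(W)\le3t$ for $k>q$. Also, the discarded eigenvalues of $A/\rho$ lie in $[-t,2t]$.

Let $W_q$ be the best approximation of $W$ of rank $q$. Then $\hat W-W_q$ has rank at most $2q$ and operator norm at most $2t+t+3t$. Hence
$$\|\hat W-W\|_\star\le12qt+\sum_{k>q}\lambda_k(W)\le12\sum_k\min(\lambda_k(W),t).$$
Apply Prop. 1 with $M$ the off-diagonal block of $c_f(\hat W-W)$. ∎

Suppose that $w(z,z')=\langle\phi(z),\phi(z')\rangle$, and that all the $\phi(z_i)$ lie within distance $\eta$ of a subspace of dimension $J$. Then $\sum_{k>J}\lambda_k(W)\le N\eta^2$, so the sum in Thm. 1 is at most $J\tau+\eta^2$. With balanced weights, USVT is therefore consistent at $\epsilon=0$ for every continuous p.s.d. kernel on a compact space. For a Gaussian kernel on a ball of $\mathbb R^k$, truncating the Taylor features at a degree of order $\log D$ gives the rate $(\log D)^k/\sqrt D$ for every $\epsilon\ge0$. The rate $1/\sqrt D$ in [1, Sec. 5.2] requires $\epsilon$ to equal the bandwidth.

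### 4.2 Lower bound

We now assume that the cost decreases with the kernel: for some $c_f'>0$,
$$f(u)-f(v)\ge c_f'(v-u)\qquad\text{for }1/4\le u\le v\le3/4 .$$
An example is $f(w)=1-w$. Below, "$N$ large" means larger than a constant that depends only on $c_f/c_f'$.

**Theorem 2.** *There is $c>0$, depending only on $c_f$ and $c_f'$, such that for $N$ large, all $\rho$ and all profiles $\mu$,*
$$R_0(\mathcal K(\mu))\ge c\,\min\Big\{1,\ \sum_{k\ge2}\min(\mu_k,\tau)\Big\}.$$

If $\mu_2\ge\tau$, this sum is at least $\Psi(\mu)/2$. In the other direction, we use Thm. 1 with $r=1$ and the fact that its error never exceeds $c_f$. This gives the exact rate.

**Corollary 1.** *For $N$ large and $\mu_2\ge\tau$, we have $R_0(\mathcal K(\mu))\asymp\min\{1,\Psi(\mu)\}$, with constants depending only on $c_f$ and $c'_f$. In particular,*
$$R_0(\mathcal K_d)\asymp\min\{1,d/\sqrt D\}\qquad(2\le d\le N).$$

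For $\mu_k=k^{-a}$ with $a>1$ fixed, the rate is $D^{-(a-1)/(2a)}$. For $d\gtrsim\sqrt D$ no estimator is consistent, although the entropic cost remains estimable at every fixed $\epsilon>0$ by [1].

*Proof of Theorem 2.* All our examples have the form
$$W=\tfrac12\mathbf 1\mathbf 1^\top+S\Gamma S^\top,\qquad S\in\{0,\pm1\}^{N\times d},\quad\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_d),\tag{4}$$
with weights $\gamma_1\ge\dots\ge\gamma_d\ge0$ of sum $\delta\le1/8$. Thus the kernel is the known function $\frac12+\langle z,z'\rangle$, and only the latent variables are unknown. These are kernel matrices, and by interlacing
$$\lambda_{k+1}(W)\le\|S\|^2\gamma_k.\tag{5}$$

We use three constructions, proved in the appendix. The first hides one direction, by the standard second moment argument for two communities [14].

**Lemma 1.** *Let $W^0$ be symmetric with entries in $[1/4,3/4]$. Let $s=(\xi,\xi)$ with $\xi$ uniform on $\{\pm1\}^n$, and let $0\le\gamma\le\tau/8$. The laws of $A$ under $W^0$ and under the prior $W^0+\gamma ss^\top$ are at TV distance at most $1/4$.*

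The second handles about $\log N$ directions. Each group is drawn from a product of tetrahedra, and the two groups have either equal or opposite orientations. Put $b=\lfloor\frac12\log_4n\rfloor$.

**Lemma 2.** *Let $d=3b$, with weights equal in consecutive triples, and let $\gamma_1\le c\tau$ for a small universal $c$. For $N$ large and $\epsilon=0$, there are two priors of the form (4) that are confusable with gap $c_f'\delta/2$. Under each, $\|S\|^2\le2N$ with probability at least $0.99$.*

With many more than $\log N$ comparable directions, independent points are nearly orthogonal, and their distribution no longer produces cheap matchings. The third construction therefore plants *twins*, that is, pairs of nodes with the same latent variable, inside a core of $p$ nodes. The two priors differ only in how often a pair of twins is split between the groups.

**Lemma 3.** *There are a universal $K\ge2$ and a constant $K_f\ge1$, depending only on $c_f/c_f'$, with the following property. Let $N$ be large, let $p$ be an integer with $d/2\le p\le n$, and suppose that*
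$$K\rho p\gamma_1^2\le\frac1{128},\qquad\delta\ge K_f\gamma_1\log N>0,\qquad\epsilon\log N\le\frac{c_f'\delta}{200}.$$
*Then there are two priors of the form (4), with $\|S\|^2\le Kp$, that are confusable with gap $c_f'\delta p/(100n)$.*

Let $\Psi'$ be the sum in the theorem, which we may assume positive. For a small universal $c_0\le1/K$, put
$$\gamma_k=c_0\,\frac{\min(\mu_{k+1},\tau)}{\max(1,\Psi')}\quad(k<N),\qquad\text{so that}\quad\delta=c_0\min(1,\Psi').$$
By (5), a matrix (4) with $\|S\|^2\le KN$ belongs to $\mathcal K(\mu)$ whenever its $k$-th weight is at most $\gamma_k$ for each $k$. This holds in the three applications below.

First apply Lemma 1 with $W^0=\frac12\mathbf 1\mathbf 1^\top$ and $\gamma=\gamma_1$. The cost is $f(1/2)$ under $W^0$, and at most $f(1/2+\gamma_1)$ under the alternative. By (3), $R_0\gtrsim\gamma_1$.

Next apply Lemma 2 with the weights $\gamma_3,\gamma_6,\dots,\gamma_{3b}$, each repeated three times. Together, these two bounds give
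$$R_0\gtrsim2\gamma_1+3\sum_{l\le b}\gamma_{3l}\ge\sum_{k\le3b}\gamma_k=:h.$$
If $h\ge\delta/(2K_f)$, we are done.

Otherwise the weights $(\gamma_k)_{k>3b}$ have a sum $\delta'\ge\delta/2$. Since $3b\ge\log N$ for $N$ large, each of them is at most $h/(3b)\le\delta'/(K_f\log N)$. Lemma 3 applies to these weights with $p=n$, and gives $R_0\gtrsim\delta'$. ∎

## 5 Faster rates with regularization

Since $0\le T_\epsilon-T_0\le\epsilon\log n$, the lower bound persists for very small $\epsilon$. The next result shows when regularization starts to help, and by how much.

**Theorem 3.** *Let $f(w)=1-w$ and $\psi=d/\sqrt D$. For all $d\ge1$ and $\epsilon>0$,*
$$R_\epsilon(\mathcal K_d)\lesssim\min\Big\{\psi,\ \tau+\frac{\psi^2\log^2N}{\epsilon}\Big\}.$$
*If $N$ is large, $K'\log N\le d\le\sqrt D$ and $0<\epsilon\le1/(1600\log N)$, then*
$$R_\epsilon(\mathcal K_d)\gtrsim\min\Big\{\psi,\ \tau+\frac{\psi^2}{\epsilon\log N}\Big\}.$$
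*The constant $K'$ and the implicit constants are universal.*

*Proof of the lower bound.* Let $c_1$ be a small universal constant, and set
$$\delta=\max(c_1\psi,\,200\epsilon\log N)\le1/8,\qquad p=\lfloor n(c_1\psi/\delta)^2\rfloor\le n .$$
Take $d-1$ weights equal to $\delta/(d-1)$. Since $n\psi^2=d^2/(2\rho)$, we have $p\ge d$ for $N$ large, and $\rho p\gamma_1^2\le2c_1^2$. Lemma 3 applies, and (3) gives
$$R_\epsilon(\mathcal K_d)\gtrsim\frac{\delta p}{n}\gtrsim\frac{\psi^2}\delta\asymp\min\Big\{\psi,\frac{\psi^2}{\epsilon\log N}\Big\}.$$

It remains to prove $R_\epsilon(\mathcal K_d)\gtrsim\tau$. Choose unit vectors $v_1,\dots,v_n\in\mathbb R^{d-2}$ with $|\langle v_i,v_j\rangle|\le1/4$ for $i\ne j$. Normalized random sign vectors work, by Hoeffding's inequality. Put $v_{n+i}=v_i$ and $W^0_{ij}=\frac12+\frac14\langle v_i,v_j\rangle$, and use Lemma 1 with $\gamma=\tau/8$. All matrices involved lie in $\mathcal K_d$.

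The cost matrix has a constant diagonal $c$, equal to $1/4$ under $W^0$ and to $1/4-\gamma$ under the alternative. Its other entries are at least $c+3/16$. The diagonal plan bounds $T_\epsilon$ from above, and dropping the column constraints bounds it from below:
$$c+\epsilon\log n\ \ge\ T_\epsilon\ \ge\ -\frac\epsilon n\sum_i\log\Big(\frac1n\sum_je^{-C_{ij}/\epsilon}\Big)\ \ge\ c+\epsilon\log n-\epsilon ne^{-3/(16\epsilon)}.$$
The last term is at most $1/N\le\tau/16$. So the two priors are confusable with gap $\tau/16$. ∎

*Proof of the upper bound.* The bound $\psi$ follows from Thm. 1. For the other bound we correct a plug-in estimator to first order, using cross-fitting [15].

Let $\bar W$ and $\bar A$ be the off-diagonal $n\times n$ blocks of $W$ and $A/\rho$. Draw $\eta^1$ uniformly in $\{0,1\}^{n\times n}$, and let $\eta^2$ be the complementary mask. For $l=1,2$, put $B^l=2\eta^l\odot\bar A$. Define $|M|_\Pi^2=\max_P\sum_{ij}P_{ij}M_{ij}^2$, where $P$ ranges over couplings of the uniform weights. The following lemma is proved in the appendix.

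**Lemma 4.** *There is an estimator $\hat W^l\in[0,1]^{n\times n}$, a function of $B^l$ only, such that for every $W\in\mathcal K_d$, we have $|\bar W-\hat W^l|_\Pi\lesssim\psi\log N$ with probability at least $1-1/N$.*

Let $C^l=f(\hat W^l)$ and $M^l=C^l-C=\bar W-\hat W^l$. Let $P$ and $P^l$ be the optimal plans for $C$ and $C^l$. Our estimator is
$$\hat T=\mathcal W_\epsilon^{C^1}-\langle\tilde P,\bar A-\hat W^1\rangle,\qquad\tilde P=\eta^2\odot P^1+\eta^1\odot P^2 .$$

We first compare the plans, using the symmetrized entropy as in [4]. Up to row and column terms, $\epsilon\log(P_{ij}/P^l_{ij})$ equals $M^l_{ij}$. The marginals agree, so
$$\epsilon\sum_{ij}(P_{ij}-P^l_{ij})\log(P_{ij}/P^l_{ij})=\langle P-P^l,M^l\rangle.$$
The left side is at least $2\epsilon\Delta$, where $\Delta=\sum_{ij}(P_{ij}-P^l_{ij})^2/(P_{ij}+P_{ij}^l)$. For any $M$, Cauchy–Schwarz gives $\sum_{ij}|P_{ij}-P^l_{ij}||M_{ij}|\le\sqrt{2\Delta}\,|M|_\Pi$. Taking $M=M^l$ shows that $\sqrt{2\Delta}\le|M^l|_\Pi/\epsilon$. Taking $M=M^1$ then gives
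$$\sum_{ij}|P_{ij}-P^l_{ij}||M^1_{ij}|\le|M^l|_\Pi|M^1|_\Pi/\epsilon.\tag{6}$$

By optimality of the plans, $\langle P^1,M^1\rangle\le\mathcal W_\epsilon^{C^1}-T_\epsilon\le\langle P,M^1\rangle$. Together with (6), this yields
$$\big|\hat T-T_\epsilon+\langle\tilde P,\bar A-\bar W\rangle\big|\le3\max_l|M^l|_\Pi^2/\epsilon.$$
The left side is also at most $3$. By Lemma 4, its expectation is $O(\psi^2\log^2N/\epsilon+1/N)$.

Finally, given $\eta^1$ and $B^1$, the variable $\langle\eta^2\odot P^1,\bar A-\bar W\rangle$ is centered. Its variance is at most $\sum_{ij}(P^1_{ij})^2/\rho\le1/(n\rho)=2\tau^2$. The other half of $\tilde P$ is treated in the same way. ∎

## 6 Conclusion and outlooks

Under a spectral constraint on the kernel, the unregularized OT cost can be estimated at the rate (1) and no faster. For kernels of rank $d$, regularization becomes necessary for consistency exactly when $d$ reaches the square root of the degree.

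Some questions remain. Thm. 3 treats the linear cost and leaves logarithmic gaps, and we do not know how to compute the estimator of Lemma 4 in polynomial time. Also, Thm. 2 concerns a whole spectral class. Smaller classes, such as block models, may admit faster estimators.

## A Additional proofs

We use three standard facts. First, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

Second, if $\xi$ is a vector of independent uniform signs and $H$ is p.s.d. with $\|H\|\le1/4$, then
$$\mathbb E\,e^{\xi^\top H\xi}\le e^{2\operatorname{tr}H}.\tag{7}$$
Indeed, for a standard Gaussian vector $g$, the left side equals $\mathbb E\,e^{\sqrt2g^\top H^{1/2}\xi}\le\mathbb E\,e^{g^\top Hg}=\det(I-2H)^{-1/2}$.

Third, the likelihood ratio of $\mathrm{Bernoulli}(\rho(w+x))$ with respect to $\mathrm{Bernoulli}(\rho w)$ is
$$1+\sqrt\kappa\,x\,\tilde a,\qquad\kappa=\frac\rho{w(1-\rho w)},\tag{8}$$
where $\tilde a$ is the standardized edge variable. Two such ratios have inner product $1+\kappa xx'$. We have $\kappa\le6\rho$ for $w\in[1/4,3/4]$, and $\kappa\le4\rho$ for $w=1/2$.

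### A.1 Proof of Lemma 1

The entrywise product of two independent copies of $s$ has the law of $s$. By (8),
$$1+\chi^2=\mathbb E\prod_{i<j}(1+\kappa_{ij}\gamma^2s_is_j).$$
Every monomial in $s$ has nonnegative expectation, so replacing each $\kappa_{ij}$ by $6\rho$ gives an upper bound. Using $1+x\le e^x$ and (7),
$$1+\chi^2\le\mathbb E\,e^{3\rho\gamma^2(\mathbf 1^\top s)^2}=\mathbb E\,e^{12\rho\gamma^2(\mathbf 1^\top\xi)^2}\le e^{12D\gamma^2}\le e^{3/16}<5/4.\qquad∎$$

### A.2 Proof of Lemma 2

Let $\mathbb T=\{s\in\{\pm1\}^3:s_1s_2s_3=1\}$. A uniform point of $\mathbb T$ has mean zero and identity covariance, and inner products within $\mathbb T$ equal $3$ or $-1$. Under the first prior, the rows of $S$ are independent and uniform on $\mathbb T^b$. Under the second, the rows of the second group are then negated. In both cases $\mathbb E\|S^\top S-NI\|_F^2\le9b^2N$, so $\|S\|^2\le2N$ with probability $1-o(1)$.

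**The gap.** Under the first prior, match identical rows across the groups whenever possible. The expected fraction of unmatched nodes is at most $\sqrt{4^b/n}\le n^{-1/4}$. Thus $T_0\le f(1/2+\delta)+o(1)c_f\delta$ with probability $1-o(1)$. Under the second prior, every entry of $W$ between the groups is at most $1/2+\delta/3$, so $T_0\ge f(1/2+\delta/3)$. The gap is at least $c_f'\delta/2$ for $N$ large.

**The distance.** We pass from one prior to the other one triple of coordinates at a time. It suffices to show that a triple of weight $\gamma$ costs at most $4\gamma$ in TV, since the total is then at most $4\delta/3\le1/6$.

Condition on the other triples. They define a reference matrix with entries in $[1/4,3/4]$. Let $s_i\in\mathbb T$ be the current triple of node $i$ before negation, and let $o_i=\pm1$ indicate its group. Let $L_+$ and $L_-$ be the two likelihood ratios with respect to the reference. Expand them by (8) in the orthonormal basis $\prod_{ij\in H}\tilde a_{ij}$, indexed by graphs $H$ without isolated vertices. The coefficient of $L_+-L_-$ at $H$ is
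$$\Big(1-\prod_io_i^{\deg_H(i)}\Big)\ \mathbb E\prod_{ij\in H}\sqrt{\kappa_{ij}}\,\gamma\,\langle s_i,s_j\rangle .$$
It vanishes if $H$ has a vertex of degree one, and also if all degrees are even. Each remaining graph has more edges than vertices.

The number of graphs with $v\le N$ vertices and $q>v$ edges is at most
$$\frac{N^v}{v!}\,\frac{(v^2/2)^q}{q!}\le\Big(\frac{3N}v\Big)^v\Big(\frac{3v}2\Big)^q\le5^qN^q\Big(\frac vN\Big)^{q-v}\le5^qN^{q-1}v.$$
With $x=54D\gamma^2$, each has a squared coefficient at most $4(x/N)^q$. Therefore, for $c$ small enough,
$$\mathbb E(L_+-L_-)^2\le\frac4N\sum_{q\ge5}q^2(5x)^q\le\frac xN .$$
The TV distance is at most $\frac12\sqrt{54\rho}\,\gamma\le4\gamma$. ∎

### A.3 Proof of Lemma 3

**The priors.** A *configuration* is a pair $\omega=(\mathcal M,S)$. Here $\mathcal M$ is a set of disjoint pairs in $\{1,\dots,p\}$, and $S\in\{0,\pm1\}^{p\times d}$. The two nodes of a pair share a row in $\{\pm1\}^d$, and unpaired nodes have the zero row. Draw $\omega$ with probability proportional to
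$$\nu(\omega)=(2^dp)^{-|\mathcal M|}\,1_{\|S\|^2\le Kp}.$$
Without the indicator, the configurations with $t$ pairs have total weight
$$z_t=\frac{p!}{(p-2t)!\,2^t\,t!\,p^t}\le\frac{(p/2)^t}{t!},\qquad\text{so that}\quad\sum_tz_t\le e^{p/2}.\tag{9}$$
A matrix of independent uniform signs of size at most $p\times2p$ has norm $O(\sqrt p)$ with probability at least $1-2e^{-p}$ [17, Thm. 4.4.5]. We fix $K\ge2$ so that the indicator removes a fraction at most $2e^{-p}$ of the total weight. The hypotheses imply $2p\ge d\ge\log N$, so $p\to\infty$ with $N$.

Next draw labels $\sigma\in\{\pm1\}^p$. Under the first prior they are uniform and independent of $\omega$. Under the second, their conditional law is
$$2^{-p}\prod_{\{i,j\}\in\mathcal M}(1-\sigma_i\sigma_j/4).$$
So the pairs are split independently, with probability $1/2$ in the first case and $5/8$ in the second. Put the nodes with label $+1$ in the first group and the others in the second. Fill each group up to size $n$ with zero rows, and define $W$ by (4).

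Let $G$ be the graph on the $p$ core nodes. Its law is the same under both priors. The full graph is obtained from $(G,\sigma)$ by adding independent $\mathrm{Bernoulli}(\rho/2)$ edges, so it suffices to compare the two laws of $(G,\sigma)$.

**The gap.** The ratio $z_{t+1}/z_t=(p-2t)(p-2t-1)/(2p(t+1))$ decreases in $t$. It tends to $(1-2x)^2/(2x)$ when $t/p\to x$, and this limit equals $1$ at $x_*=(3-\sqrt5)/4$. Hence $z_t$ decays geometrically as $t/p$ leaves any neighborhood of $x_*$, and $|\mathcal M|/p\to x_*$ in probability. If $k$ is the number of split pairs, then $k/p$ tends to $x_*/2$ under the first prior and to $5x_*/8$ under the second. The difference exceeds $1/50$.

Put $\zeta=c_f'/(400c_f)$ and $K_f=6/\zeta^2$. Before truncation, Hoeffding's inequality shows that two distinct nodes that are not twins satisfy $|W_{ij}-1/2|\le\zeta\delta$, except with probability $2e^{-\zeta^2\delta/(2\gamma_1)}\le2N^{-3}$. So this holds for all such pairs with probability $1-o(1)$.

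Let $C^0$ equal $f(1/2+\delta)$ on split pairs and $f(1/2)$ elsewhere. Then $C-C^0$ is bounded by $c_f\zeta\delta$ and supported on at most $p$ rows, so
$$|T_\epsilon-\mathcal W_\epsilon^{C^0}|\le c_f\zeta\delta p/n.$$
Every entry of a coupling is at most $1/n$. So $\langle P,C^0\rangle$ is minimized by the plan that gives mass $1/n$ to each split pair and is uniform on the remaining rows and columns. This plan has entropy term at most $\epsilon(k/n)(\log n+1)\le\epsilon(p/n)\log N$. Thus
$$0\le\mathcal W_\epsilon^{C^0}-f(\tfrac12)+\frac kn\big(f(\tfrac12)-f(\tfrac12+\delta)\big)\le\frac pn\,\epsilon\log N.$$
The gap is therefore at least $\frac pnc_f'\delta\big(\frac1{50}-\frac1{200}-\frac1{200}\big)=c_f'\delta p/(100n)$.

**The distance.** The key is that the graph leaves the twins almost as uncertain as they were a priori.

**Lemma 5.** *For every fixed set $\mathcal M_0$ of $t$ disjoint pairs,*
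$$\mathbb E\big[\mathbb P(\mathcal M\supset\mathcal M_0\mid G)^2\big]\le e^tp^{-2t}.$$

The likelihood ratio between the two laws of $(G,\sigma)$ is
$$\mathbb E\Big[\prod_{\{i,j\}\in\mathcal M}\Big(1-\frac{\sigma_i\sigma_j}4\Big)\Bigm|G\Big]=\sum_{V}\Big(-\frac14\Big)^{|V|/2}\prod_{i\in V}\sigma_i\sum_{\mathcal M_0}\mathbb P(\mathcal M\supset\mathcal M_0\mid G).$$
Here $V$ ranges over sets of even size $2t$, and $\mathcal M_0$ over the $(2t-1)!!$ pairings of $V$. Under the first prior, the products $\prod_{i\in V}\sigma_i$ are orthonormal and independent of $G$. By Minkowski's inequality, Lemma 5 and $((2t-1)!!)^2\le(2t)!$,
$$\chi^2\le\sum_{t\ge1}\binom p{2t}\frac{((2t-1)!!)^2\,e^t}{16^t\,p^{2t}}\le\sum_{t\ge1}\Big(\frac e{16}\Big)^t<\frac14 .$$
Hence $\mathrm{TV}\le1/4$. ∎

### A.4 Proof of Lemma 5

The difficulty with a posterior probability is its denominator. Since the prior allows zero rows, we can bound the denominator from below by a quantity that ignores all edges touching $\mathcal M_0$.

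Let $Q$ be the Erdős–Rényi law with parameter $\rho/2$. Let $L_\omega$ be the likelihood ratio of $G$ given $\omega$ with respect to $Q$, and take $\kappa\le4\rho$ from (8). Write $U=S\Gamma^{1/2}$, with rows $u_i$. For two configurations,
$$\langle u_i,u_j\rangle\langle u_i',u_j'\rangle=\langle u_iu_i'^\top,u_ju_j'^\top\rangle.\tag{10}$$
Summing over $i<j$ and adding the nonnegative diagonal terms gives $\mathbb E_Q[L_\omega L_{\omega'}]\le\exp(\frac\kappa2\|U^\top U'\|_F^2)$.

**Step 1: the overlap under the prior.** Fix $S'$ with entries in $\{0,\pm1\}$ and $\|S'\|^2\le Kp$. Fix $q$ disjoint pairs, with $p\times q$ incidence matrix $E$. Let $S=E\xi$, where $\xi$ is uniform on $\{\pm1\}^{q\times d}$ with columns $\xi^k$. Then
$$\|U^\top U'\|_F^2=\sum_k\gamma_k(\xi^k)^\top H\xi^k,\qquad H=E^\top U'U'^\top E.$$
We have $\|H\|\le2Kp\gamma_1$ and $\operatorname{tr}H\le4q\delta$. Since $\kappa\gamma_k\|H\|\le1/16$, we can apply (7) to each column:
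$$\mathbb E_\xi\exp(\kappa\|U^\top U'\|_F^2)\le e^{8\kappa q\delta^2}\le e^{q/2}.\tag{11}$$

**Step 2: the denominator.** Let $V$ be the set of nodes covered by $\mathcal M_0$. Let $\Omega_0$ be the set of configurations in which all nodes of $V$ are unpaired. Define
$$Y=\sum_\omega\nu(\omega)L_\omega,\qquad Y_0=\sum_{\omega\in\Omega_0}\nu(\omega)L_\omega,\qquad Y_1=\sum_{\omega:\,\mathcal M\supset\mathcal M_0}\nu(\omega)L_\omega,$$
and $Z=\mathbb E_QY$, $Z_0=\mathbb E_QY_0$. The empty configuration shows that $Y\ge Y_0\ge1$. The graph has density $Y/Z$, and the posterior probability is $Y_1/Y$. So the quantity to be bounded is
$$I:=\frac1Z\,\mathbb E_Q\frac{Y_1^2}{Y}\le\frac1{Z_0}\,\mathbb E_Q\frac{Y_1^2}{Y_0}.$$

A configuration $\omega$ containing $\mathcal M_0$ consists of some $\omega_0\in\Omega_0$ and of rows $\xi\in\{\pm1\}^{t\times d}$ for the pairs of $\mathcal M_0$. Deleting rows does not increase the operator norm, so
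$$\nu(\omega)\le p^{-t}2^{-dt}\,\nu(\omega_0)\,1_{2\|\xi\|^2\le Kp}.$$
Moreover $L_\omega=L_{\omega_0}L^V_{\omega_0,\xi}$, where the last factor collects the edges that meet $V$. Neither $L_{\omega_0}$ nor $Y_0$ depends on these edges.

Define a probability distribution on $\Omega_0^2$ by
$$\pi(\omega_0,\omega_0')=\frac{\nu(\omega_0)\nu(\omega_0')}{Z_0}\,\mathbb E_Q\frac{L_{\omega_0}L_{\omega_0'}}{Y_0}.$$
Expand $Y_1^2$, and integrate the edges that meet $V$ using (8) and (10). With $O_0=\sum_{i\notin V}u_iu_i'^\top$ and $O_V=\sum_{i\in V}u_iu_i'^\top$, we get
$$I\le p^{-2t}\,\mathbb E_\pi\,\mathbb E_{\xi,\xi'}\Big[1_{2\|\xi'\|^2\le Kp}\exp\Big(\kappa\langle O_V,O_0\rangle+\frac\kappa2\|O_V\|_F^2\Big)\Big],\tag{12}$$
where $\xi$ and $\xi'$ are independent uniform sign matrices.

**Step 3: the rows in $V$.** Let $\xi_l$ and $\xi_l'$ denote the rows of $\xi$ and $\xi'$. Then
$$2\kappa\langle O_V,O_0\rangle=\sum_{l\le t}\xi_l^\top F\xi_l',\qquad F=4\kappa\,\Gamma^{1/2}O_0\Gamma^{1/2}.$$
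On the support of $\pi$ we have $\|O_0\|\le Kp\gamma_1$, so $\|F\|\le16K\rho p\gamma_1^2\le1/8$. Integrating $\xi_l$ first and then using (7),
$$\mathbb E\,e^{\xi_l^\top F\xi_l'}\le\mathbb E\,e^{\|F\xi_l'\|^2/2}\le e^{\|F\|_F^2}\le\exp(16\kappa^2\gamma_1^2\|O_0\|_F^2).$$
By Cauchy–Schwarz and (11), the inner expectation in (12) is therefore at most
$$e^{t/4}\exp\Big(x\cdot\frac\kappa2\|O_0\|_F^2\Big),\qquad x=16t\kappa\gamma_1^2\le32\rho p\gamma_1^2\le1 .$$

**Step 4: the overlap under $\pi$.** Since $Y_0\ge1$ and $Z_0\ge1$, we have $\pi(\omega_0,\omega_0')\le\nu(\omega_0)\nu(\omega_0')\exp(\frac\kappa2\|O_0\|_F^2)$. By (9) and (11),
$$\mathbb E_\pi\exp\Big(\frac\kappa2\|O_0\|_F^2\Big)\le\sum_{\omega_0,\omega_0'}\nu(\omega_0)\nu(\omega_0')e^{\kappa\|O_0\|_F^2}\le e^{p/2}e^{p/2}e^{p/4}\le e^{2p}.$$
This crude bound suffices, because it is only needed to the power $x$. By Jensen's inequality,
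$$I\le p^{-2t}e^{t/4}e^{2px}\le p^{-2t}\exp\big(t/4+128\,t\rho p\gamma_1^2\big)\le p^{-2t}e^{3t/4}.\qquad∎$$

### A.5 Proof of Lemma 4

The entries of $B^l$ are independent, lie in $[0,2/\rho]$, and have means $\bar W_{ij}$ and variances at most $2/\rho$. Put $x_k=\sqrt{\log N/(\rho k)}$. Consider the following condition on a matrix $X$: for all $k\le n$, and all $u,v\in\{0,\pm1\}^n$ with $k$ nonzero entries each,
$$|u^\top(B^l-X)v|\le8k^2(x_k+x_k^2).\tag{13}$$
By Bernstein's inequality, $X=\bar W$ violates a given constraint with probability at most $2N^{-6k}$. There are at most $N^{2k}$ constraints for each $k$, so $\bar W$ satisfies all of them with probability at least $1-1/N$. Let $\hat W^l$ be any matrix of rank at most $d$ in $[0,1]^{n\times n}$ that satisfies (13), or zero if there is none.

Work on the event above, and put $M=\bar W-\hat W^l$. Fix a permutation $\varphi$, and let $t_1\ge\dots\ge t_n$ be the sorted values of $|M_{i,\varphi(i)}|$. Suppose that $t_k>0$. Let $M'$ be the $k\times k$ submatrix, with columns reordered, that has the $k$ largest of these entries on its diagonal.

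Grothendieck's factorization theorem (see [18]) gives nonnegative unit vectors $y,y'$ and a matrix $M''$ such that
$$M'=\mathrm{diag}(y)\,M''\,\mathrm{diag}(y'),\qquad\|M''\|\le2\max_{u,v\in\{\pm1\}^k}u^\top M'v .$$
By (13), $\|M''\|\le32k^2(x_k+x_k^2)$. Since $t_k>0$, all entries of $y$ and $y'$ are positive, so $M''$ has rank at most $2d$. By Cauchy–Schwarz,
$$k^2t_k\le\Big(\sum_i\sqrt{y_iy'_i|M''_{ii}|}\Big)^2\le\sum_i|M''_{ii}|\le\|M''\|_\star\le64\,dk^2(x_k+x_k^2).$$
As $t_k\le1$, it follows that $t_k\le128\,dx_k$ for every $k$. Therefore
$$\frac1n\sum_iM_{i,\varphi(i)}^2\lesssim\frac{d^2\log N}{\rho n}\sum_{k\le n}\frac1k\lesssim\psi^2\log^2N .$$
This holds for all permutations at once, hence for all couplings by Birkhoff's theorem. ∎
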